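# Min-Marginals of Planar Submodular Energies in O(n log n) Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider binary Markov random fields on planar graphs with submodular pairwise terms and arbitrary unary terms. We show that all min-marginals of such a field with $n$ nodes can be computed deterministically in $O(n\log n)$ time, using only addition, subtraction and comparison of weights. Each term may be changed as soon as its min-marginals have been reported. Hence one sweep of min-marginal averaging in the submodular decomposition of a planar associative network with $P$ labels takes $O(Pn\log n)$ time. The same algorithm gives $O(n\log n)$ bounds in planar graphs for maximum flow with many sources and sinks, bipartite maximum matching, and single-source shortest paths with negative real lengths. On the 8-connected grid, in contrast, computing all min-marginals takes $n^{2-o(1)}$ time unless the Orthogonal Vectors conjecture fails.

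## 1 Introduction

Many inference methods for Markov random fields need more than one optimal labeling. They need to know how much the optimum changes when a variable is forced to take a given value. These quantities measure uncertainty [13], generate the next best labelings [24], and drive coordinate ascent on Lagrangian bounds [20, 21].

Let $G=(\mathcal V,\mathcal E)$ be a simple graph with $n$ nodes, and consider the energy

$$E(x)=\sum_{j\in\mathcal V}\theta_j(x_j)+\sum_{(i,j)\in\mathcal E}\theta_{ij}(x_i,x_j),\qquad x\in\{0,1\}^{\mathcal V},\tag{1}$$

with submodular pairwise terms:

$$\theta_{ij}(0,0)+\theta_{ij}(1,1)\le\theta_{ij}(0,1)+\theta_{ij}(1,0).\tag{2}$$

The *min-marginal* $\mu_j(k)$ is the minimum of $E$ subject to $x_j=k$. The min-marginals $\mu_{ij}(k,l)$ of an edge are defined likewise.

Osokin, Vetrov and Kolmogorov [21] split an associative multi-label problem into one energy (1) per label. They coordinated these subproblems by averaging min-marginals, found the procedure too slow, and asked for an efficient algorithm. The usual method of Kohli and Torr [13] performs one incremental graph cut per node, so its worst-case bound is at least quadratic. On general sparse graphs this is conditionally unavoidable [1, 14].

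Planarity helps with related problems. Łącki et al. [15] compute the maximum flow values from one source to all sinks in near-linear time, but the source must be a node of the planar graph. Unary terms require a source and a sink adjacent to every node. In that setting Borradaile et al. [5] compute a single cut in near-linear time.

In this paper we compute all min-marginals of (1) on any planar graph in $O(n\log n)$ time. The table lists problems on planar graphs that we solve within this bound, with the best earlier bounds known to us.

| Problem | Earlier bound |
|---|---|
| All min-marginals | $n$ graph cuts [13] |
| One graph cut, maximum flow with many sources and sinks, bipartite maximum matching | $O(n\log^3 n/\log^2\log n)$ [5, 9] |
| Maximum flow values from one source to all sinks | $O(n\log^3 n/\log^2\log n)$ [15, 9] |
| Single-source shortest paths with real lengths | $O(n\log^2 n/\log\log n)$ [8, 12, 19] |

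Karczmarz [10] obtained $O(n\log n)$ for shortest paths with polynomially bounded integer lengths and for bipartite *perfect* matching. Our weights are arbitrary reals, and an addition, subtraction or comparison takes unit time.

The algorithm is exact message passing. A message on $K$ boundary variables has $2^K$ values, but we show that $O(K^2)$ of them suffice, even with unary terms. The main step combines two such messages in $O(K^2)$ time. Monge matrices are a standard tool for planar distances [8], and fast merging is classical for acyclic grids, where a path crosses the common boundary once [3]. We handle arbitrarily many crossings by recursing on a small min-plus basis.

Section 2 introduces the messages and section 3 shows how to combine them. Section 4 gives the tree along which they are passed. We prove the main theorem in section 5 and apply it to flows and paths in section 6. Section 7 treats non-planar neighborhood systems, and section 8 concludes.

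## 2 Interval Messages

We identify a labeling with the set of nodes labeled 1.

**Definition 1** *Let a graph be drawn without crossings in a closed disc, with a set $T$ of its nodes, the terminals, on the boundary circle. Let $E$ be an energy (1) on this graph satisfying (2). The function*

$$m(S)=\min\{E(X)\mid X\cap T=S\},\qquad S\subseteq T,$$

*is called a message.*

A message is submodular, being a partial minimum of a submodular function. The arcs of the circle between consecutive terminals are called *gaps*. For gaps $p\ne q$, let $S(p,q)$ be the set of terminals met when going counterclockwise from $p$ to $q$. These sets, together with $\emptyset$ and $T$, are the *intervals*.

**Lemma 1** *If nonempty intervals $A,B,C,D$ partition $T$ in this cyclic order, then*

$$m(A\cup C)=\min\big\{m(A)+m(C)-m(\emptyset),\ \ m(T\setminus B)+m(T\setminus D)-m(T)\big\}.\tag{3}$$

**Proof.** Submodularity gives "$\le$". Let $X$ be optimal for $A\cup C$. By planarity there cannot be both a path from $A$ to $C$ inside $X$ and a path from $B$ to $D$ outside $X$.

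Suppose the first path does not exist. Let $X_A$ be the union of the components of $X$ that meet $A$, and put $X_C=X\setminus X_A$. Let $X_0$ be optimal for $\emptyset$. By submodularity $X_0\cap X$ is also optimal for $\emptyset$, so we may assume $X_0\subseteq X$. No edge joins $X_A$ to $X_C$. Therefore

$$m(A)+m(C)\le E(X_A\cup X_0)+E(X_C\cup X_0)=E(X)+E(X_0)=m(A\cup C)+m(\emptyset).$$

If the second path does not exist, exchange the labels 0 and 1. ∎

Identity (3) resembles the tropical Plücker relations for planar path systems [7]. It lets us store a message by its values on intervals only.

**Definition 2** *A number $\kappa$, a vector $w\in\mathbb R^T$ and a matrix $d$ indexed by gaps represent $m$ if $d$ has zero diagonal and*

$$m(\emptyset)=\kappa,\qquad m(T)=\kappa+w(T),\qquad m(S(p,q))=\kappa+w(S(p,q))+d(p,q).\tag{4}$$

Here $w(S)=\sum_{z\in S}w_z$. Any $w$ with $w(T)=m(T)-m(\emptyset)$ converts the interval values into a representation. Submodularity of $m$ gives the Monge inequality

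$$d(p,q)+d(p',q')\ge d(p',q)+d(p,q')\quad\text{for }p,p',q,q'\text{ in cyclic order}.\tag{5}$$

Neighbors in this cyclic list may coincide. The cases $p'=q$ and $q'=p$ give the triangle inequality for $d$. The entries of $d$ may be negative. Condition (5) is preserved by transposing $d$ and by reversing the circle.

Minimizing over a terminal $z$ gives $m'(S)=\min\{m(S\setminus z),m(S\cup z)\}$. This is again a message: move $z$ into the disc and leave an isolated *dummy* terminal in its place.

**Lemma 2** *Let $(\kappa,w,d)$ represent $m$, let $|T|\ge2$, and let $\{z\}=S(a,b)$. Let $\tau$ be the point of $[-d(b,a),\,d(a,b)]$ nearest to $-w_z$. Then $m'$ is represented by $\kappa'=\kappa+\min\{0,w_z+\tau\}$, the vector $w$ with $w_z$ replaced by $-\tau$, and the matrix*

$$d'(p,q)=\min\big\{d(p,q),\ \ d(p,a)+\tau+d(b,q),\ \ d(p,b)-\tau+d(a,q)\big\}.\tag{6}$$

The proof is given in appendix A.

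## 3 Elimination of a Seam

A *seam* is a run of consecutive terminals $y_s,\dots,y_1,y'_1,\dots,y'_s$ that does not exhaust $T$. To eliminate it is to minimize over these terminals subject to $y_j=y'_j$ for all $j$.

**Theorem 1** *Given the interval values of a message with $K$ terminals, the interval values after eliminating a seam can be computed in $O(K^2)$ time.*

We start from a slower procedure. Let $-j$ denote the gap before $y_j$, and let $j$ denote the gap after $y'_j$. Step $j$ identifies $y_j$, $y'_j$ and, for $j>1$, the dummy between them. This deletes the gaps between these terminals and adds up their entries of $w$. The step then applies lemma 2 with $a=-j$ and $b=j$.

Let $d_j$ be the resulting matrix, with $d_0=d$ and $\tau_0=0$. The number used in step $j$ is

$$\tau_j=\operatorname{median}\big\{-d_{j-1}(j,-j),\ \ \tau_{j-1}-w_{y_j}-w_{y'_j},\ \ d_{j-1}(-j,j)\big\}.\tag{7}$$

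Each $d_j$ comes from a message and therefore satisfies (5). The numbers $\tau_j$ determine the final $\kappa$ and $w$. It remains to compute these numbers and $d_s$ without spending $K^2$ time on every step.

Consider a block of steps $B=\{i+1,\dots,l\}$ and the ordered set of gaps

$$\Gamma_B=\{-l,\dots,-(i+1),\ i+1,\dots,l\}.$$

The numbers $\tau_j$, $j\in B$, depend only on $\tau_i$, on $w$, and on the restriction of $d_i$ to $\Gamma_B$.

Border this restriction with an arbitrary row $r\in\mathbb R^{\Gamma_B}$, an arbitrary column $c\in\mathbb R^{\Gamma_B}$, and the corner entry $+\infty$. Apply the updates (6) of the block to the bordered matrix, and let $\Lambda_B(r,c)$ be the final corner entry. For all gaps $p,q$ that survive the block,

$$d_l(p,q)=\min\big\{d_i(p,q),\ \Lambda_B\big(d_i(p,\cdot),d_i(\cdot,q)\big)\big\}.\tag{8}$$

The row and the column evolve independently of each other, by min-plus linear maps. Hence $\Lambda_B$ is min-plus bilinear: in each argument it commutes with pointwise minima and with adding a constant.

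Write $r\preceq r'$ if $r'-r$ is nondecreasing on $\Gamma_B$.

**Definition 3** *Rows $r_1,\dots,r_N$ form a chain for $B$ if*

$$d_i(l,\cdot)\preceq r_1\preceq\dots\preceq r_N\preceq d_i(-l,\cdot).$$

*Chains of columns are defined in the same way with $d_i$ transposed.*

By (5), the rows $d_i(p,\cdot)$ form a chain when $p$ runs counterclockwise from $l$ to $-l$. The same holds for columns. We will also use artificial rows and columns, which belong to no message. They need the next lemma.

**Lemma 3** *Let $j<l$. Step $j$ maps a chain for $\{j,\dots,l\}$ to a chain for $\{j+1,\dots,l\}$.*

**Proof.** By transposition it suffices to treat rows. Write $d=d_{j-1}$, $\tau=\tau_j$, $a=-j$ and $b=j$. The bounding rows $d(\pm l,\cdot)$ are mapped to the new bounding rows. So it suffices to show that the update $r\mapsto\hat r$ preserves $\preceq$ among rows lying between the bounds.

Let $r$ be such a row. By $r\preceq d(-l,\cdot)$ and (5), both $r(q)-d(a,q)$ and $r(q)-d(b,q)$ are nonincreasing for $q\ge b$. In particular,

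$$r(q)-d(a,q)\le r(b)-d(a,b)\le r(b)-\tau .$$

Thus the third term of (6) can be dropped, and

$$\hat r(q)=\min\{r(q),\ r(a)+\tau+d(b,q)\}\qquad(q\ge b).$$

Now let $r_1\preceq r_2$, and put $\delta=r_2-r_1$ and $g(q)=r_1(a)+\tau+d(b,q)-r_1(q)$. Both functions are nondecreasing for $q\ge b$. Since $\delta(a)\le\delta(q)$, checking the two signs of $g(q)$ gives

$$\hat r_2(q)-\hat r_1(q)=\min\big\{\delta(q),\ \delta(a)+\max\{0,g(q)\}\big\}.$$

Hence $\hat r_2-\hat r_1$ is nondecreasing for $q\ge b$. Reversing the circle and exchanging the two rows proves the same for $q\le a$. Finally, every updated row satisfies $\hat r(b)=\hat r(a)+\tau$, so $\hat r_2-\hat r_1$ has equal values at $a$ and $b$. ∎

All rows between the bounds are generated by $|\Gamma_B|$ of them. For $x\in\Gamma_B$ define

$$R_x(q)=\begin{cases}d_i(l,q)-d_i(l,x),&q\le x,\\ d_i(-l,q)-d_i(-l,x),&q\ge x.\end{cases}$$

This row has the smallest allowed increments before $x$ and the largest allowed increments after $x$. Therefore the rows $R_x$, in decreasing order of $x$, form a chain. Moreover, every row $r$ between the bounds satisfies $r(q)\le r(x)+R_x(q)$, with equality for $x=q$. In other words,

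$$r=\min_x\big(r(x)+R_x\big).$$

Define columns $C_y$ in the same way, and put $W_B(x,y)=\Lambda_B(R_x,C_y)$. By bilinearity, rows and columns between the bounds satisfy

$$\Lambda_B(r,c)=\min_{x,y\in\Gamma_B}\big[r(x)+W_B(x,y)+c(y)\big].\tag{9}$$

**Lemma 4** *Given $W_B$, a chain of at most $N$ rows and a chain of at most $N$ columns, where $N\ge|\Gamma_B|$, all the values $\Lambda_B(r,c)$ can be computed in $O(N^2)$ time.*

**Proof.** The SMAWK algorithm [2] finds all row minima of a Monge matrix with at most $N$ rows and columns in $O(N)$ time, given constant-time access to its entries. A chain listed in reverse is a Monge matrix, and it stays one when a common vector is added to its rows.

For each $y$, one call computes $U(r,y)=\min_x[r(x)+W_B(x,y)]$ for all rows $r$. For each $r$, one call then computes $\min_y[U(r,y)+c(y)]$ for all columns $c$. No property of $W_B$ is used. ∎

**Proof of theorem 1.** We describe a recursive procedure. It receives $B=\{i+1,\dots,l\}$, the number $\tau_i$ and the matrix $d_i$ on $\Gamma_B$. It returns $W_B$ and the numbers $\tau_j$, $j\in B$. For $|B|=1$ this takes constant time. Otherwise split $B$ into an earlier half $B_1$ and a later half $B_2$, so that $\Gamma_{B_1}$ is the middle part of $\Gamma_B$.

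1. Border the matrix with all rows $R_x$ and all columns $C_y$. Fill the corner block with $+\infty$.
2. Call the procedure on $B_1$.
3. Use lemma 4 to apply the steps of $B_1$, as in (8), to all entries whose row and column are not in $\Gamma_{B_1}$. Discard the rows and columns of $\Gamma_{B_1}$.
4. Call the procedure on $B_2$ with the updated matrix on $\Gamma_{B_2}$.
5. Use lemma 4 to apply the steps of $B_2$ to the corner block. This block now equals $W_B$.

We check that lemma 4 applies. In item 3, list first the rows of the positive gaps of $\Gamma_{B_2}$, then the chain of rows $R_x$, then the rows of the negative gaps. By (5) and definition 3, their restrictions to $\Gamma_{B_1}$ form a chain for $B_1$. In item 5 the updated rows $R_x$ form a chain for $B_2$ by lemma 3. The same arguments apply to columns.

The running time satisfies $t(s)=t(\lceil s/2\rceil)+t(\lfloor s/2\rfloor)+O(s^2)$, so $t(s)=O(s^2)$. Run the procedure on $\{1,\dots,s\}$. One more application of lemma 4 and (8) gives $d_s$ in $O(K^2)$ time. ∎

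## 4 Bond Decomposition

Messages are defined on discs, whereas the usual separator decompositions produce regions with several holes. We avoid holes by allowing an unbalanced tree.

A *bond tree* of a graph $H$ is a tree whose leaves are the nodes of $H$ and whose inner nodes have degree 3, such that every tree edge splits the nodes of $H$ into two connected sets. This is the bond carving of Seymour and Thomas [22]. The *width* $k_e$ of a tree edge $e$ is the number of edges of $H$ between its two sets.

**Theorem 2** *A simple plane triangulation with $n\ge4$ nodes and bounded degree has a bond tree with $\sum_e k_e^2=O(n\log n)$. Such a tree can be constructed in $O(n\log n)$ time.*

The proof is given in appendix B.

## 5 Computing and Averaging Min-Marginals

A *sweep* visits every unary and pairwise term of (1) once. At each term it reports the min-marginals of the current energy over the variables of that term. The caller may then replace the term by any other, subject to (2).

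**Theorem 3** *If $G$ is planar, a sweep can be performed deterministically in $O(n\log n)$ time. The order of visits is chosen by the algorithm and depends only on $G$.*

**Proof.** We first pass to a plane graph $H$ whose nodes are terms and whose edges are binary variables. Replace each $j\in\mathcal V$ by a path of equality nodes, one for each term containing $x_j$, following the cyclic order around $j$. Join each equality node to a node that represents its term. An equality node has at most three variables and charges $M$ for each disagreeing pair. We treat $M$ as a formal infinitely large number, so weights become pairs compared lexicographically.

Next extend $H$ to a simple triangulation of bounded degree and size $O(n)$. To do so, connect its components, put a new cycle along the boundary of each face, and triangulate in zigzags. New nodes carry zero terms, and no term depends on the variable of a new edge. Take the bond tree of theorem 2.

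Let $Y$ be one side of a tree edge. Both sides are connected, so the edges leaving $Y$ form a simple dual cycle, which bounds a disc containing $Y$. Place each variable at the midpoint of its edge, and draw the pairwise interactions of each node inside its dual face. The terms in $Y$ then define a message $m_Y$ whose terminals are the edges leaving $Y$. For a single node its interval values take constant time to compute.

An inner tree node splits $H$ into three connected, pairwise adjacent sets $Y_1,Y_2,Y_3$. After $Y_1$ and $Y_2$ are contracted, the connected set $Y_3$ lies in one face of the bundle of edges between them. Hence these edges are consecutive on the circles of both $Y_1$ and $Y_2$, in opposite orders.

Join the two discs along the gaps at one end of this run. The result carries the message $m_{Y_1}+m_{Y_2}$, in which the two copies of the run form a seam. An interval of the new circle meets each old circle in an interval, so its value is a sum of two stored values. Eliminating the seam gives $m_{Y_1\cup Y_2}$. By theorem 1 this takes $O(k_1^2+k_2^2)$ time, where $k_1,k_2$ are the two widths.

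Root the tree at a leaf and compute all messages directed towards the root. Then traverse the tree depth first. On every move along a tree edge, recompute the message in the direction of the move. Terms change only at the current position, so all messages directed towards that position are up to date.

At a leaf carrying a term of (1), the incoming message depends only on the one or two variables of that term. Every assignment to them is realized by an interval. Adding the term itself gives the min-marginals.

Each inner node performs $O(1)$ eliminations. The total time is $O(\sum_e k_e^2)=O(n\log n)$. ∎

**Corollary 1** *For a planar energy (1) satisfying (2), all node and edge min-marginals and a minimizer can be found in $O(n\log n)$ time. The $K$ best labelings can be found in $O(Kn\log n)$ time.*

**Proof.** A sweep without changes gives the min-marginals. A sweep that fixes each node to a label with the smaller min-marginal gives a minimizer.

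For the $K$ best labelings we follow [24]. Maintain a partition of all labelings into classes defined by fixed nodes, such that exactly the best labeling $x$ of each class has been output. The second best value in a class is the minimum of $\mu_j(1-x_j)$ over its free nodes. Output the best such candidate and split its class on $j$. Each output costs $O(1)$ sweeps. ∎

In the submodular decomposition of [21], label $p$ has the subproblem $E_p(Y_p)+\sum_j\lambda_jy_{jp}$. Here $E_p$ is an energy (1) on $G$ satisfying (2). An averaging step changes one multiplier $\lambda_j$ using the min-marginals at $j$ of all $P$ subproblems.

**Corollary 2** *For an associative network on a planar graph with $P$ labels, one pass of exact sequential averaging steps over all nodes, in the order of theorem 3, takes $O(Pn\log n)$ time.*

**Proof.** Run $P$ sweeps in lockstep. At node $j$, update $\lambda_j$ and replace the unary term in each subproblem. ∎

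Fixed multipliers of global linear constraints affect only unary terms, so the corollary covers them too.

## 6 Flows and Shortest Paths

A sweep can also construct a flow.

**Lemma 5** *Let $G$ be planar, and let the pairwise terms be $c_{ij}x_i(1-x_j)+c_{ji}x_j(1-x_i)$ with $c_{ij}+c_{ji}\ge0$. One sweep replaces each of them by a term $\varphi_{ij}(x_i-x_j)$ with $-c_{ji}\le\varphi_{ij}\le c_{ij}$, without changing the minimum $E^*$.*

**Proof.** At edge $(i,j)$, let $\nu$ be its min-marginals with its own term subtracted. The new term agrees with the old one when $x_i=x_j$ and is never larger. So it suffices to choose $\varphi_{ij}$ with

$$\max\{-c_{ji},\ E^*-\nu(1,0)\}\le\varphi_{ij}\le\min\{c_{ij},\ \nu(0,1)-E^*\}.$$

We have $c_{ij}+c_{ji}\ge0$, $\nu(1,0)+c_{ij}\ge E^*$ and $\nu(0,1)+c_{ji}\ge E^*$. Submodularity gives $\nu(1,0)+\nu(0,1)\ge\nu(0,0)+\nu(1,1)\ge2E^*$. Hence the range is nonempty, and we take its lower end. ∎

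**Theorem 4** *Each of the following can be computed deterministically in $O(n\log n)$ time.*

1. *A maximum flow in a directed planar graph with real capacities and any number of sources and sinks, and a maximum matching in a planar bipartite graph.*
2. *In a directed planar graph with real arc lengths, either a negative cycle or the distances from a given node.*
3. *The maximum flow values from a source $s$ to each other node, in a directed graph that becomes planar after deleting $s$ and a given set of $O(1)$ nodes.*

**Proof.** 1. Let $s_j,t_j\ge0$ be the supply and demand at $j$, with a sufficiently large number standing for an unbounded one. Use the unary terms $s_j(1-x_j)+t_jx_j$ and the pairwise terms of lemma 5. Then $E^*$ is the maximum flow value.

In one sweep, lower $s_j$ by $\min\{s_j,\mu_j(0)-E^*\}$ and lower $t_j$ by $\min\{t_j,\mu_j(1)-E^*\}$. This preserves $E^*$, and minimum cuts remain minimum. Afterwards each positive supply or demand belongs to a minimum cut, so every maximum flow saturates it. Thus $\sum_js_j=\sum_jt_j=E^*$.

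Now apply lemma 5. The energy becomes $E^*+\sum_je_jx_j$, where $e_j$ is $t_j-s_j$ plus the net outflow of $\varphi$ at $j$. Its minimum is $E^*$, so all $e_j\ge0$. They sum to zero, so they vanish, and $\varphi$ is a maximum flow. Integer data give an integer flow, which yields the matching.

2. We use planar duality as in [18]. Add very long arcs so that the graph is triangulated and every edge has both directions, and check for negative 2-cycles. Give each face a binary variable, and charge the length of an arc when its left face has label 1 and its right face has label 0. This energy has the form in lemma 5.

The arcs charged by a labeling decompose into directed cycles, and every simple cycle is the charged set of some labeling. If $E^*<0$, a minimizer therefore yields a negative cycle. Otherwise $E^*=0$, and as above lemma 5 gives a circulation in the dual graph. Such a circulation is the difference of a potential $\pi$ on the original nodes. Its bounds say that $\pi(v)-\pi(u)$ is at most the length of the arc $uv$. Dijkstra's algorithm on the reduced lengths gives the distances.

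3. Fix $x_s=1$ and enumerate the labels of the other deleted nodes. Their arcs become unary terms or constants. The flow value from $s$ to $t$ is the least energy with $x_t=0$ over these $O(1)$ planar problems, and corollary 1 gives these values for all $t$. ∎

## 7 Non-Planar Neighborhood Systems

A *neighborhood system* is a finite symmetric set $\mathcal N\subset\mathbb Z^2\setminus\{0\}$. Two pixels of a square image are adjacent if their difference lies in $\mathcal N$.

The Orthogonal Vectors problem gives two sets of $N$ vectors in $\{0,1\}^D$ and asks whether some vector of the first is orthogonal to some vector of the second. The Orthogonal Vectors conjecture states that no algorithm solves it in $N^{2-\varepsilon}D^{O(1)}$ time for any $\varepsilon>0$. It follows from the Strong Exponential Time Hypothesis [23].

**Theorem 5** *Fix $\mathcal N$, and consider energies (1) satisfying (2) on square images with $n$ pixels.*

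- *If $\mathcal N$ lies on a line, or $\mathcal N\subseteq\{\pm a,\pm b,\pm(a+b)\}$ for linearly independent $a,b$, then all node min-marginals can be computed in $O(n\log n)$ time.*
- *For every other $\mathcal N$, computing them in $O(n^{2-\varepsilon})$ time for some $\varepsilon>0$ refutes the Orthogonal Vectors conjecture, even for integer weights of size $O(n)$.*

The proof is given in appendix C.

The 4-neighborhood falls in the first case and the 8-neighborhood in the second. In the second case, with polynomially bounded integer weights, $n$ calls to an almost-linear maximum flow algorithm [6] are conditionally optimal up to a factor $n^{o(1)}$.

## 8 Discussion and Future Work

Binary submodular energies on planar graphs admit exact message passing with messages of quadratic size, and two messages can be combined in time proportional to their size. For planar graphs this answers the question of [21] about the cost of min-marginal averaging. Our bound concerns one sweep. We do not bound the number of sweeps needed for convergence, and we have not evaluated the algorithm experimentally.

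We leave the following questions open.

- Can the remaining logarithmic factor be removed?
- Does a near-linear bound hold for graphs of bounded genus, or for all graphs excluding a fixed minor?
- Do planar submodular energies with several ordered labels have compact messages?

# Appendix

## A Proof of lemma 2

Put $\alpha=d(a,b)$, $\beta=d(b,a)$ and $\rho=w_z+\tau$. The range $[-\beta,\alpha]$ is nonempty by the triangle inequality. If $\rho<0$ then $\tau=\alpha$, and if $\rho>0$ then $\tau=-\beta$. Consequently

$$\min\{0,w_z+\alpha\}=\min\{0,\rho\},\qquad \min\{w_z,\beta\}=\min\{0,\rho\}-\tau.\tag{10}$$

These identities give the required values of $m'(\emptyset)$ and $m'(T)$. The triangle inequality and $-\beta\le\tau\le\alpha$ give $d'(p,p)=0$.

Now let $S=S(p,q)$. We use lemma 1 below. When one of its four intervals is empty, one of the two expressions in (3) is exact and the other is an upper bound, so the identity still holds.

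**Case $z\notin S$.** The cyclic order is $p,q,a,b$. Lemma 1 gives

$$m(S\cup z)=\kappa+w(S)+w_z+\min\{d(p,q)+\alpha,\ d(p,b)+d(a,q)\}.$$

Together with (10), this yields

$$m'(S)-\kappa-w(S)=\min\big\{d(p,q)+\min\{0,\rho\},\ \ w_z+d(p,b)+d(a,q)\big\}.$$

We must show that the right side equals $\min\{0,\rho\}+d'(p,q)$. By (5), $d(p,a)+d(b,q)\ge d(p,q)+\beta$, so the second term of (6) can be dropped. For $\rho\le0$ the equality follows from $\rho-\tau=w_z$. For $\rho>0$ we have $w_z>-\tau=\beta$ and $d(p,b)+\beta+d(a,q)\ge d(p,q)$, so both sides equal $d(p,q)$.

**Case $z\in S$.** The cyclic order is $p,a,b,q$. Lemma 1 gives

$$m(S\setminus z)=\kappa+w(S\setminus z)+\min\{d(p,a)+d(b,q),\ d(p,q)+\beta\}.$$

Together with (10), this yields

$$m'(S)-\kappa-w(S\setminus z)+\tau=\min\big\{d(p,q)+\min\{0,\rho\},\ \ d(p,a)+\tau+d(b,q)\big\}.$$

Again the right side must equal $\min\{0,\rho\}+d'(p,q)$. By (5), $d(p,b)+d(a,q)\ge d(p,q)+\alpha$, so the third term of (6) can be dropped. For $\rho\ge0$ the equality is immediate. For $\rho<0$ we have $\tau=\alpha$, and by the triangle inequality both sides equal $d(p,q)+\rho$. ∎

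## B Proof of theorem 2

Let $H$ be the triangulation and $\Delta$ its maximum degree. Fix a node $o$. A *part* is a connected node set $Y$ that avoids $o$. Its *holes* are the components of $H-Y$, and a hole is *inner* if it avoids $o$. Let $h(Y)$ be the number of holes and $b(Y)$ the number of edges leaving $Y$.

We use Miller's theorem [17]. In a 2-connected plane graph with $N$ nodes, bounded face size and nonnegative node weights, one can find in linear time a simple cycle of length $O(\sqrt N)$ with at most $2/3$ of the weight strictly on either side. We alternate among three weight functions, as in [8, 11].

**Lemma 6** *The part $H-o$ can be recursively partitioned down to single nodes in $O(n\log n)$ time, so that every part has $O(1)$ children and $O(1)$ holes, and $\sum_Yb(Y)^2=O(n\log n)$.*

**Proof.** A part with at most $12\Delta$ nodes is split into single nodes. For a larger part $Y$, use one of the following weight functions, according to its depth modulo 3:

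- one unit on each node of $Y$;
- one unit for each edge leaving $Y$, placed at its end in $Y$;
- one unit for each hole, placed at one neighbor of the hole.

Let $W$ be the total weight. Each node has weight at most $\Delta$.

Contract every hole to a node and delete loops. The resulting plane multigraph is 2-connected, has size $O(|Y|)$, and has faces of size at most 3. Apply Miller's theorem, after subdividing the edges to make the graph simple, and let $C$ be the cycle obtained. The nodes of $C\cap Y$ form at most $h(Y)$ paths along $C$.

Every component of $H[Y]-C$ has weight at most $2W/3$. Call it heavy if its weight exceeds $W/(6\Delta)$. Each heavy component becomes a child. Assign every other component to an adjacent node of $C\cap Y$. Such a node then carries weight at most $W/6+\Delta$.

Cut the paths greedily, closing a subpath once it carries more than $W/3$. Each subpath, with the components assigned to it, becomes a child. There are at most $h(Y)+6\Delta+3$ children. Each is connected and has weight at most $2W/3+\Delta$. The first weight function therefore bounds the depth by $O(\log n)$.

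A hole of a child $Y'$ either contains a sibling, or is a hole of $Y$ whose neighbors all lie in $Y'$. The siblings that meet $C$ lie in a single hole, since $C\setminus Y'$ is connected. There are fewer than $6\Delta$ other siblings. Hence $h(Y')\le h(Y)+O(1)$ always, and $h(Y')\le\frac23h(Y)+O(1)$ under the third weight function. It follows that $h(Y)=O(1)$ throughout.

Every edge between different children has an end in $C\cap Y$, so $\sum_{Y'}b(Y')\le b(Y)+O(\sqrt{|Y|})$. Under the second weight function we also have $b(Y')\le\frac23b(Y)+O(\sqrt{|Y|})$. Thus

$$\sum_{Y'}b(Y')^2\le\gamma\,b(Y)^2+O(|Y|),$$

with $\gamma=0.7$ under the second weight function and $\gamma=1.1$ otherwise. Since $0.7\cdot1.1^2<1$, the sum of $b(Y)^2$ at each depth is $O(n)$.

The contracted graph of a child is obtained from that of its parent in $O(|Y|)$ time. Each depth therefore takes $O(n)$ time. ∎

We now build, for every part $Y$, a rooted binary tree whose leaves are the nodes of $Y$ and the inner holes of $Y$. The union of the leaves below any tree node will be connected and will have a connected complement. A single node has no inner holes, so its tree is a leaf.

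For a larger $Y$, contract its children and its holes. This gives a graph $Q$ with $O(1)$ nodes, which we root at the hole containing $o$. No hole is a cut node of $Q$, because $Y$ is connected. For a non-root node $q$, let $F(q)$ consist of $q$ and all components of $Q-q$ that avoid the root. If $q$ is a hole, then $F(q)=q$. If $q$ is a child, these components are its inner holes, and by induction the tree of $q$ assembles $F(q)$ from them and from the nodes of $q$.

It remains to assemble each such component, and also $Q$ minus its root. Each of these sets has the form $F(q_1)\cup\dots\cup F(q_{t-1})$, where $q_1,\dots,q_t$ are the nodes of a block of $Q$ and $q_t$ is the one nearest the root.

A block is a single edge or is 2-connected. So it has an $st$-numbering [16]: an ordering that ends at the prescribed node $q_t$ and in which every prefix and every suffix is connected. Merge the sets $F(q_i)$ in that order. Every intermediate union is connected and has a connected complement.

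This adds $O(1)$ tree nodes for $Y$. An edge leaving one of the new sets leaves some child of $Y$, so the squared widths added total $O(\sum_{Y'}b(Y')^2)$.

The part $H-o$ has no inner holes. Attaching the leaf $o$ to the root of its tree gives a bond tree, and lemma 6 gives both bounds. ∎

## C Proof of theorem 5

If $\mathcal N$ lies on a line, every component has bounded bandwidth, and dynamic programming takes linear time. If $\mathcal N\subseteq\{\pm a,\pm b,\pm(a+b)\}$, every component is a subgraph of the triangular lattice, and corollary 1 applies.

Otherwise choose linearly independent $a,b\in\mathcal N$. They generate a square grid, in which we call $a$ horizontal and $b$ vertical. At least one of the following three cases holds. In each, a horizontal path can cross a vertical path within a bounded area without sharing a node.

- Some $c\in\mathcal N$ lies outside $\mathbb Za+\mathbb Zb$. The horizontal path steps by $c$, passes the vertical path in the translated grid, and steps back.
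- Some $c=ia+jb\in\mathcal N$ has $|i|\ge2$, possibly after exchanging $a$ and $b$. The horizontal path jumps over the vertical path by $\pm c$ and returns to its row.
- Both $a+b$ and $a-b$ lie in $\mathcal N$. The two paths use the two diagonals of one cell.

We embed the known reduction from Orthogonal Vectors to counting reachable nodes (cf. [4]). Let the two sets be $A,B\subseteq\{0,1\}^D$, and put $g=\lceil\sqrt{2N}\rceil$. An *implication* $u\to v$ is the submodular term $(N+1)x_u(1-x_v)$. A *wire* is a path with implications in both directions on each edge.

Lay out $g$ bands, each with one horizontal wire for each of the $D$ coordinates. Give every vector of $A$ and of $B$ a vertical wire that crosses a single band, with at most $g$ such wires per band. Add $D$ long vertical wires that cross all bands. Space the wires by a sufficiently large constant. Near any crossing, the two wires can then be linked by a short path of implications.

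Add the following links.

- Link the $k$-th long wire in both directions to every horizontal wire of coordinate $k$.
- For $u\in A$ with $u_k=1$, link the wire of $u$ to the horizontal wire of coordinate $k$.
- For $v\in B$ with $v_k=1$, link the horizontal wire of coordinate $k$ to the wire of $v$.

On each wire of $B$, give one node the cost 1 for label 1. All other terms are zero. The layout fits in a square with $n=O(ND^2)$ pixels.

Fix a node on the wire of $u\in A$ to label 1. Violating an implication costs more than all unary terms together, so it is optimal to label exactly the reachable nodes by 1. The min-marginal is therefore the number of $v\in B$ that are not orthogonal to $u$. An orthogonal pair exists if and only if one of these min-marginals is less than $N$. An $O(n^{2-\varepsilon})$ algorithm, where we may assume $\varepsilon\le1$, would decide this in $N^{2-\varepsilon}D^{O(1)}$ time. ∎

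# References

[1] A. Abboud, V. Vassilevska Williams, and H. Yu. Matching triangles and basing hardness on an extremely popular conjecture. *SIAM J. Comput.*, 2018.

[2] A. Aggarwal, M. Klawe, S. Moran, P. Shor, and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 1987.

[3] A. Apostolico, M. Atallah, L. Larmore, and S. McFaddin. Efficient parallel algorithms for string editing and related problems. *SIAM J. Comput.*, 1990.

[4] M. Borassi. A note on the complexity of computing the number of reachable vertices in a digraph. *Inf. Process. Lett.*, 2016.

[5] G. Borradaile, P. Klein, S. Mozes, Y. Nussbaum, and C. Wulff-Nilsen. Multiple-source multiple-sink maximum flow in directed planar graphs in near-linear time. *SIAM J. Comput.*, 2017.

[6] L. Chen, R. Kyng, Y. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

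[7] V. Danilov, A. Karzanov, and G. Koshevoy. Planar flows and quadratic relations over semirings. *J. Algebraic Combin.*, 2012.

[8] J. Fakcharoenphol and S. Rao. Planar graphs, negative weight edges, shortest paths, and near linear time. *J. Comput. Syst. Sci.*, 2006.

[9] P. Gawrychowski and A. Karczmarz. Improved bounds for shortest paths in dense distance graphs. In *ICALP*, 2018.

[10] A. Karczmarz. Max $s,t$-flow oracles and negative cycle detection in planar digraphs. In *SODA*, 2024.

[11] P. Klein, S. Mozes, and C. Sommer. Structured recursive separator decompositions for planar graphs in linear time. In *STOC*, 2013.

[12] P. Klein, S. Mozes, and O. Weimann. Shortest paths in directed planar graphs with negative lengths: a linear-space $O(n\log^2n)$-time algorithm. *ACM Trans. Algorithms*, 2010.

[13] P. Kohli and P. Torr. Measuring uncertainty in graph cut solutions. In *ECCV*, 2006.

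[14] R. Krauthgamer and O. Trabelsi. Conditional lower bounds for all-pairs max-flow. *ACM Trans. Algorithms*, 2018.

[15] J. Łącki, Y. Nussbaum, P. Sankowski, and C. Wulff-Nilsen. Single source – all sinks max flows in planar digraphs. In *FOCS*, 2012.

[16] A. Lempel, S. Even, and I. Cederbaum. An algorithm for planarity testing of graphs. In *Theory of Graphs*, 1967.

[17] G. Miller. Finding small simple cycle separators for 2-connected planar graphs. *J. Comput. Syst. Sci.*, 1986.

[18] G. Miller and J. Naor. Flow in planar graphs with multiple sources and sinks. *SIAM J. Comput.*, 1995.

[19] S. Mozes and C. Wulff-Nilsen. Shortest paths in planar graphs with real lengths in $O(n\log^2n/\log\log n)$ time. In *ESA*, 2010.

[20] A. Osokin and D. Vetrov. Submodular relaxation for inference in Markov random fields. *PAMI*, 2015.

[21] A. Osokin, D. Vetrov, and V. Kolmogorov. Submodular decomposition framework for inference in associative Markov networks with global constraints. In *CVPR*, 2011.

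[22] P. Seymour and R. Thomas. Call routing and the ratcatcher. *Combinatorica*, 1994.

[23] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 2005.

[24] C. Yanover and Y. Weiss. Finding the M most probable configurations using loopy belief propagation. In *NIPS*, 2003.
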